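# Markov Games: Critical Horizons of Receding Horizon Self-Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurate receding horizon control is in a finite two-person zero-sum Markov game when both players use it. For discount factor $\gamma$ and horizon $H$, the known error bound has order $\gamma^H$. We show that every game, with a given terminal cost, has a finite set $\mathcal H$ of *critical horizons* such that the error is at most of order $\gamma^{H+\mathrm{dist}(H,\mathcal H)}$. In each fixed game the error is therefore $O(\gamma^{2H})$, with no nondegeneracy assumption. The exponent also doubles for average cost under irreducibility and aperiodicity. Our main result is that, with $s\ge3$ states and $m$ actions per player, the worst-case number of critical horizons of a discounted game is $s2^{\Theta(m)}$. We then show that policy iteration with sufficiently long lookahead needs, in the worst case, $s2^{\Theta(m)}\log\log(1/\epsilon)$ steps to reduce its error by a factor $\epsilon\to0$. We also give two-state single-controller games, for any fixed discount factor, on which Hoffman–Karp iteration terminates only after exponentially many steps. The lower bounds place no restriction on the size of the numerical data.

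**Keywords:** Markov game, receding horizon control, self-play, policy iteration, parametric linear programming

## 1 Introduction

A standard way to act in a long dynamic game is to solve a short one. At each state, a player computes an equilibrium of the game truncated after $H$ stages and uses its first randomized action. Chang and Marcus [6] analyzed this rule for zero-sum Markov games. Their first theorem concerns *self-play*, in which both players use the same truncated game, and bounds the distance between the resulting cost and the equilibrium value by a multiple of $\gamma^H$.

In self-play, however, the mistakes of the two players move the cost in opposite directions. This suggests a question: *in one and the same game, at how many horizons can the error really be of order $\gamma^H$?*

We first show that the mistakes cancel to first order, except near finitely many critical horizons. In effect, self-play lengthens the horizon by the distance to the nearest critical one. The location of these horizons depends on the costs and transition probabilities, but their number is bounded in terms of the numbers of states and actions alone.

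This bound is exponential in the number of actions. Our main result is that exponential growth really occurs, even with three states. A second construction, with more states, comes within a polynomial factor of the $\gamma^H$ bound at $2^{\Omega(\sqrt m)}$ horizons.

The question has an algorithmic side. If the self-play cost is fed back as the next terminal cost, the case $H=1$ is the Newton method of Pollatschek and Avi-Itzhak [10], which can cycle [13]. Winnicki and Srikant [15] proved linear convergence for sufficiently large $H$. Badger *et al.* [3] proved a linear rate for another safeguarded version and observed superlinear behavior numerically. The general theory of Bolte *et al.* [4] gives local superlinear convergence of Newton methods for semialgebraic equations, without specifying the order or the neighborhood. For sufficiently large $H$, we obtain a global $\log\log(1/\epsilon)$ bound that is independent of the data, and a lower bound of the same form.

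For a fixed discount factor, policy iteration takes polynomially many steps, regardless of the data, in Markov decision processes (Ye [16]), in turn-based games (Hansen *et al.* [7]), and in certain robust models [2, 17]. We show that this fails with simultaneous moves, even in two-state games on which the iteration terminates. Recent work gives a polynomial-time approximation algorithm for simultaneous-move games [18] and classifies exact threshold problems [19]. Those results measure complexity against the bit length of the input and do not conflict with ours.

Our counting argument is modeled on action elimination in [7, 16]. Our lower bounds borrow two ideas from parametric optimization: reusing one gadget on several parameter ranges, as in Carstensen [5], and building linear programs from sums and minima at very different magnitudes, as in Allamigeon *et al.* [1]. Having many breakpoints is not enough here. They must lie at widely separated scales, and each must cause an error proportional to its own scale.

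Section 2 sets up the model. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 discusses their interpretation and what remains open.

## 2 Markov Game

We use the model of Shapley [11] and mostly the notation of [6]. The state space $X$ has $s$ elements. At each state the minimizer has at most $n$ actions and the maximizer at most $m$. Actions $i,j$ at state $x$ produce an expected cost $C_x(i,j)$ and lead to $y$ with probability $P_{xy}(i,j)$. Stationary randomized policies of the two players are denoted by $\pi$ and $\phi$. Put

$$k=\min\{n,m\},\qquad D=\sum_{l=1}^k l\binom nl\binom ml\le k2^{n+m}.$$

We write $\|V\|=\max_x|V(x)|$ and $\mathrm{sp}(V)=\max_xV(x)-\min_xV(x)$.

### 2.1 Some preliminaries

#### 2.1.1 Infinite horizon discounted cost

Fix $\gamma\in(0,1)$. For $V:X\to\mathbb R$, define the matrix

$$Q_x(V)_{ij}=C_x(i,j)+\gamma\sum_yP_{xy}(i,j)V(y).$$

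Let $T(V)(x)$ be its value, with the row player minimizing, and let $T_{\pi,\phi}(V)(x)=\pi(x)^\top Q_x(V)\phi(x)$. Both operators contract $\|\cdot\|$ and $\mathrm{sp}$ by the factor $\gamma$. Their fixed points are the equilibrium value $V^*_\infty$ and the cost $V_\infty(\pi,\phi)$, respectively.

A pair $(\pi,\phi)$ is *greedy for $V$* if $(\pi(x),\phi(x))$ is a saddle point of $Q_x(V)$ for every $x$. Given a terminal cost $V_0^*$, let $V_H^*=T^H(V_0^*)$. A *receding $H$-horizon control* is any pair $(\pi_H^*,\phi_H^*)$ that is greedy for $V_{H-1}^*$. All our results hold for every choice among saddle points. We set

$$\mathrm{err}(H)=\|V_\infty(\pi_H^*,\phi_H^*)-V_\infty^*\|,\qquad \Delta=\mathrm{sp}(V_0^*-V_\infty^*).$$

#### 2.1.2 Infinite horizon average cost

Bars denote the same objects with $\gamma=1$ and $\bar V_0^*=0$. The average cost of a pair is $J_\infty(\pi,\phi)$, and $C_{\max}$ bounds the absolute one-stage costs. For this criterion only, we take $s\ge2$ and use the hypothesis of [6].

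**Assumption 2.1** *Every pair of pure stationary policies induces an irreducible chain, and $P_{xx}(i,j)>0$ for all $x,i,j$.*

Under this assumption, Van der Wal [14, p. 235] gives $\eta\in(0,1)$ such that, for all $t\ge0$,

$$\mathrm{sp}(\bar V^*_{t+s}-\bar V^*_{t+s-1})\le\eta\,\mathrm{sp}(\bar V^*_{t+1}-\bar V^*_t).$$

Since $\bar T$ does not expand spans, $\mathrm{sp}(\bar V^*_{t+1}-\bar V^*_t)\le2C_{\max}\eta^{\lfloor t/(s-1)\rfloor}$. Hence $\bar V_t^*$ converges modulo constants to a function $h$ with $\bar T(h)=h+J^*_\infty$, where $J^*_\infty$ is the equilibrium value. Summing the tail gives

$$\mathrm{sp}(\bar V^*_{H-1}-h)\le\delta_H:=\frac{2(s-1)C_{\max}}{1-\eta}\,\eta^{\lfloor(H-1)/(s-1)\rfloor}.\tag{1}$$

#### 2.1.3 Matrix games and linear inequalities

We use two classical results.

*Shapley and Snow* [12]. Let $g,f$ be extreme points of the two sets of optimal strategies of a matrix game $Q$ with value $v$. Then there are index sets $I\supseteq\mathrm{supp}\,g$ and $J\supseteq\mathrm{supp}\,f$ with $|I|=|J|$ such that $(Qf)_i=v$ on $I$ and $(g^\top Q)_j=v$ on $J$.

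*Hoffman* [8]. For a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point.

For a finite set $\Sigma$ of positive numbers and $\delta\ge0$, define

$$\Psi_\Sigma(\delta)=\max_{\sigma\in\Sigma}\min\{\sigma,\delta^2/\sigma\},\qquad\Psi_\emptyset=0.$$

This function is nondecreasing and at most $\delta$. It is much smaller than $\delta$ unless $\delta$ is comparable to an element of $\Sigma$.

## 3 Receding Horizon Control in Self-Play

### 3.1 Infinite horizon discounted cost

**Theorem 3.1** *For every game and terminal cost there is a set $\mathcal H$ of at most $sD$ real numbers such that, for all $H\ge1$,*

$$\mathrm{err}(H)\le\frac{(k+1)\Delta}{1-\gamma}\,\gamma^{H+\mathrm{dist}(H,\mathcal H)}.\tag{2}$$

*In particular, $\mathrm{err}(H)=O(\gamma^{2H})$, with a constant depending on the game and the terminal cost.*

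We derive this from a statement about approximate value functions. The cancellation takes place within a single matrix game.

**Lemma 3.1** *Let $A$ have value zero, at most $n$ rows and at most $m$ columns. Let $\Sigma(A)$ be the set of nonzero singular values of its square submatrices, so that $|\Sigma(A)|\le D$. If the entries of $E$ lie in an interval of length $\delta$, then every saddle point $(g,f)$ of $A+E$ satisfies*

$$|g^\top Af|\le\min\{\delta,\ (k+1)\Psi_{\Sigma(A)}(\delta)\}.$$

**Proof:** By bilinearity we may assume that $g$ and $f$ are extreme optimal strategies. Take $I,J$ from the Shapley–Snow theorem for $A+E$, and let $v$ be the value of that game. Since $A$ has value zero, $v$ lies in the interval containing the entries of $E$. Thus

$$|(Af)_i|=|v-(Ef)_i|\le\delta\quad(i\in I),$$

and likewise $|(g^\top A)_j|\le\delta$ for $j\in J$. This gives the first bound.

Let $\sigma_l$ be the singular values of $A_{IJ}$. Let $\tilde g_l$ and $\tilde f_l$ be the coordinates of $g$ and $f$ in its left and right singular bases. Then $g^\top Af=\sum_l\sigma_l\tilde g_l\tilde f_l$, and

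$$\sum_l\tilde g_l^2\le1,\quad\sum_l\tilde f_l^2\le1,\quad\sum_l\sigma_l^2\tilde g_l^2\le k\delta^2,\quad\sum_l\sigma_l^2\tilde f_l^2\le k\delta^2.$$

By Cauchy–Schwarz and the first two inequalities, the terms with $\sigma_l\le\delta$ contribute at most the largest such $\sigma_l$, which is at most $\Psi_{\Sigma(A)}(\delta)$. By the last two, the remaining terms contribute at most $k\delta^2/\sigma_+\le k\Psi_{\Sigma(A)}(\delta)$, where $\sigma_+$ is the least singular value exceeding $\delta$. ∎

Let $A_x$ be $Q_x(V_\infty^*)$ with $V_\infty^*(x)$ subtracted from every entry. It has value zero. Put $\Sigma=\bigcup_x\Sigma(A_x)$, so that $|\Sigma|\le sD$.

**Theorem 3.2** *If $(\pi,\phi)$ is greedy for $V$ and $\gamma\,\mathrm{sp}(V-V^*_\infty)\le\delta$, then*

$$\|V_\infty(\pi,\phi)-V_\infty^*\|\le\frac{\min\{\delta,\ (k+1)\Psi_\Sigma(\delta)\}}{1-\gamma}.$$

**Proof:** The entries of $E=Q_x(V)-Q_x(V^*_\infty)$ lie in an interval of length $\delta$, and $(\pi(x),\phi(x))$ is a saddle point of $A_x+E$. Lemma 3.1 therefore bounds

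$$T_{\pi,\phi}(V^*_\infty)(x)-V^*_\infty(x)=\pi(x)^\top A_x\phi(x).$$

The distance from $V^*_\infty$ to the fixed point of $T_{\pi,\phi}$ is at most the norm of this residual divided by $1-\gamma$. ∎

**Proof of Theorem 3.1:** Apply Theorem 3.2 with $V=V^*_{H-1}$ and $\delta=\Delta\gamma^H$. If $\Delta=0$ or $\Sigma=\emptyset$, the error vanishes. Otherwise let $\mathcal H=\{\log_\gamma(\sigma/\Delta):\sigma\in\Sigma\}$. For $\sigma=\Delta\gamma^{H'}$,

$$\min\{\sigma,\delta^2/\sigma\}=\Delta\gamma^{H+|H-H'|},$$

which proves (2). Finally, $H+\mathrm{dist}(H,\mathcal H)\ge2H-\max\mathcal H$. ∎

The exponent $2H$ cannot be improved. Take a state with cost matrix $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and two cost-free absorbing states $\star$ and $0$. The action pair $(1,1)$ leads to $\star$, and the other pairs lead to $0$. Let $V_0^*$ be the indicator of $\star$. Each player then uses action 1 with probability $2/(4+\gamma^H)$, so

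$$\mathrm{err}(H)=\gamma^{2H}/(4+\gamma^H)^2.$$

A best reply to $\pi_H^*$ gains $\gamma^H/(4+\gamma^H)$. Thus the doubling does not extend to the minimizer's worst-case guarantee.

### 3.2 Infinite horizon average cost

**Theorem 3.3** *Under Assumption 2.1 there is a set $\bar\Sigma$ of at most $sD$ positive numbers such that, for all $H\ge1$,*

$$|J_\infty(\pi_H^*,\phi_H^*)-J^*_\infty|\le(k+1)\Psi_{\bar\Sigma}(\delta_H).$$

*For a fixed game, this is $O(\eta^{2H/(s-1)})$.*

**Proof:** Subtract $h(x)+J^*_\infty$ from every entry of $\bar Q_x(h)$ to obtain a matrix $\bar A_x$ of value zero. Let $\bar\Sigma=\bigcup_x\Sigma(\bar A_x)$. By (1) and Lemma 3.1,

$$\|\bar T_{\pi_H^*,\phi_H^*}(h)-h-J^*_\infty\|\le(k+1)\Psi_{\bar\Sigma}(\delta_H).$$

The mean of $\bar T_{\pi_H^*,\phi_H^*}(h)-h$ under the stationary distribution of the pair is $J_\infty(\pi_H^*,\phi_H^*)$. ∎

The corresponding rate in [6, Theorem 3.4] is $\eta^{H/(s-1)}$.

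### 3.3 Analysis of iterated receding horizon control

We return to discounted cost for the rest of the paper. Fix $H$, start from any $U_0$, and define

$$U_{t+1}=V_\infty(\pi_t,\phi_t),\qquad(\pi_t,\phi_t)\text{ greedy for }T^{H-1}(U_t).\tag{3}$$

This is the algorithm of [15] with exact policy evaluation. Theorem 3.2 shows that it converges locally quadratically in every game, even for $H=1$. For longer horizons we obtain a global bound.

**Theorem 3.4** *Suppose $\gamma^H\le(1-\gamma)/(4k+4)$. Then, for every integer $j\ge1$,*

$$\|U_{sDj}-V^*_\infty\|\le2^{1-2^j}\|U_0-V^*_\infty\|.$$

*Hence $sD\lceil\log_2\log_2(2/\epsilon)\rceil$ steps reduce the error by the factor $\epsilon\in(0,1)$.*

**Proof:** Put $e_t=\|U_t-V^*_\infty\|$ and $K=2(k+1)/(1-\gamma)$. Since $2\gamma^H\le1/K$, Theorem 3.2 applies with $\delta=e_t/K$ and gives

$$e_{t+1}\le\tfrac K2\Psi_\Sigma(e_t/K)=\tfrac12\Psi_{K\Sigma}(e_t)\le e_t/2.$$

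We may assume $\Sigma\ne\emptyset$. Charge step $t$ to an element $\sigma\in K\Sigma$ that attains $\Psi_{K\Sigma}(e_t)$.

After the first charge to $\sigma$, the error is at most $\frac12\min\{\sigma,e_0\}$. At every later charge, $e_{t+1}\le e_t^2/(2\sigma)$. By induction, after $j$ charges the error is at most $2^{1-2^j}\min\{\sigma,e_0\}$. In $sDj$ steps, some element is charged at least $j$ times. ∎

## 4 Examples with Many Critical Horizons

The number $D$ counts all square submatrices, and one might expect only a few of them to matter in any one game. We now show that exponentially many scales can matter.

### 4.1 Stage games from linear programs

Let

$$Z=\{z\in\mathbb R_+^r:\ell_j(z)\le0,\ j=1,\dots,\nu\}$$

be nonempty and bounded, where the $\ell_j$ are affine. Put $\ell_0=0$. Choose $\Lambda_i>0$ with $z_i\le\Lambda_i$ on $Z$. Then $Z$ lies in the simplex

$$S=\{z\ge0:\textstyle\sum_iz_i/\Lambda_i\le r\}.$$

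We take the $r+1$ vertices of $S$ as the minimizer's actions. Randomized actions correspond to points of $S$, and each affine function on $S$ defines a column of a matrix.

**Lemma 4.1** *Let $\varphi_i$ be finitely many affine functions. Consider the game whose column $(i,j)$ is $\varphi_i+\Gamma\ell_j$, for $0\le j\le\nu$. Suppose $\Gamma$ exceeds a threshold that depends only on the system defining $Z$ and on a bound for the Lipschitz constants of the $\varphi_i$. Then every saddle point $(z^*,f)$ has the following properties.*

*(a) The point $z^*$ lies in $Z$ and minimizes $\max_i\varphi_i$ there.*

*(b) If $f_{ij}>0$, then $\ell_j(z^*)=0$ and $i$ maximizes $\varphi_i(z^*)$.*

*(c) The point $z^*$ minimizes $\sum_i\mu_i\varphi_i$ over $Z$, where $\mu_i=\sum_jf_{ij}$.*

**Proof:** The point $z^*$ minimizes $\max_i\varphi_i+\Gamma\max_j\ell_j$ over $S$. By Hoffman's bound, for large $\Gamma$ this function strictly decreases when a point outside $Z$ is replaced by its nearest point in $Z$. This proves (a). Since $f$ is a best reply and $\max_j\ell_j(z^*)=0$, (b) follows. The payoff against $f$ is at most $\sum_i\mu_i\varphi_i(z)$ for $z\in Z$, with equality at $z^*$. As $z^*$ is a best reply to $f$, (c) follows. ∎

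We build $Z$ from circuits. A *gate* is the minimum of finitely many linear forms, with nonnegative coefficients, in the inputs and earlier gates. A *circuit* is a sequence of gates, the last of which is its output. On nonnegative inputs, it computes a continuous, nondecreasing, concave and positively homogeneous function.

Replace each gate by a nonnegative variable that is bounded above by each of the gate's forms. This gives a linear system with one variable per gate and one inequality per form. For fixed inputs, each variable is at most the true value of its gate. The output variable can take any value between zero and the true output.

A sum of $b$ minima of the form $\min\{\alpha c,\alpha'u\}$, all in the same two arguments $c,u$, has at most $b+1$ linear pieces. It is therefore a single gate with $b+1$ forms.

### 4.2 Staircase games

Fix integers $b\ge2$ and $d\ge0$ and a number $\Theta\ge3$. Put $R_d=\Theta^{(2b)^d-1}$. The next lemma gives a small circuit whose output is bounded, yet rises by a fixed amount at each of $b^d$ separated scales. That amount does not depend on the separation $\Theta$.

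**Lemma 4.2** *There is a circuit $F_d(c,u)\le c$ with $3d+1$ gates and $3d(b+1)+2$ forms, and a set $\Omega_d$ of $b^d$ integer powers of $\Theta$ in $[1,R_d]$, such that*

$$F_d(c,u)-F_d(c,u')\ge(4b)^{-d}\,\frac{u-u'}{\sigma}\tag{4}$$

*whenever $\sigma\in\Omega_d$ and $0\le u'\le u\le\sigma c$.*

**Proof:** Take $F_0=\min\{c,u\}$ and $\Omega_0=\{1\}$. Given $F_d$, write $R=R_d$ and $\rho=\Theta R$. With all sums over $l=0,\dots,b-1$, define

$$\hat c=\sum_l\min\{\rho^lc,\rho^{-l}u\},\qquad\hat u=\frac12\sum_l\min\{R\rho^lc,\rho^{-l}u\},$$

$$W=F_d(\hat c,\hat u),\qquad F_{d+1}(c,u)=\frac1b\sum_l\min\{c,\tfrac12\rho^{-l}W\}.$$

This uses one copy of $F_d$ and three new gates with $b+1$ forms each. Clearly $F_{d+1}\le c$. Let

$$\Omega_{d+1}=\{\rho^{2l}\sigma:0\le l<b,\ \sigma\in\Omega_d\}.$$

These numbers are distinct because $\rho^2>R$, and they are at most $\rho^{2b}/\Theta=R_{d+1}$.

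Fix $\tau=\rho^{2l}\sigma\in\Omega_{d+1}$. By homogeneity and concavity, it suffices to prove the inequality for $\tau$ at $c=1$ and $u=\tau$. There, the $l$-th terms of $\hat c$ and $2\hat u$ equal $\rho^l$ and $\rho^l\sigma$. In either sum, a term with index $l'\ne l$ is at most $R\rho^{l-|l-l'|}$. These other terms total at most $2R\rho^l/(\rho-1)\le\rho^l$. Therefore

$$\rho^l\le\hat c\le2\rho^l,\qquad\hat u\le\rho^l\sigma\le\sigma\hat c.$$

Now lower $u$ from $\tau$ to $u'$. The $l$-th term alone lowers $\hat u$ by $\frac12\rho^{-l}(\tau-u')$, and $\hat c$ does not increase. By (4) and monotonicity, $W$ falls by at least

$$(4b)^{-d}\,\frac{\tau-u'}{2\rho^l\sigma}.$$

Since $W\le\hat c\le2\rho^l$, the $l$-th term of $F_{d+1}$ is linear in $W$ throughout this change. Thus $F_{d+1}$ falls by at least $1/(2b\rho^l)$ times the last amount, which is $(4b)^{-d-1}(\tau-u')/\tau$. ∎

From now on write $R=R_d$, $\Omega=\Omega_d$, and

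$$n_0=3d+3,\qquad m_0=3d(b+1)+4,\qquad\kappa=\frac{(4b)^{-d}}{4(3d+2)}.$$

The following lemma is a converse to Lemma 3.1. It uses one matrix game for each of the two branches in the definition of $\Psi$.

**Lemma 4.3** *Given $\bar\xi>0$, there are $n_0\times m_0$ matrices $A,B$ and $n_0\times2m_0$ matrices $A',B'$ as follows. The games $A$ and $A'$ have value zero. The entries of $B$ and $B'$ lie in $[1/4,1]$, and all columns of $B$ are equal.*

*For $0\le\xi\le\bar\xi$, let $a=g^\top Af$ at any saddle point of $A+\xi B$, and define $a'$ likewise from $A'+\xi B'$. Then $a,a'\in[0,R]$, and for every $\sigma\in\Omega$,*

$$a\ge\sigma\ \text{ if }\kappa\xi\ge\sigma,\qquad a'\ge(\kappa\xi)^2/\sigma\ \text{ if }\kappa\xi<\sigma.$$

*Moreover, $a=0$ for all sufficiently small $\xi$.*

**Proof:** Let $Z$ be given by the linear system of $F_d$, with $c=1$ and with $u\in[0,R]$ as an additional variable. It has $r=3d+2$ variables and $\nu=m_0-1$ inequalities. Call the output variable $w$ and take $\Lambda_w=1$. Then $\beta(z)=1-w/(2r)$ lies in $[1/2,1]$ on $S$.

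Define the columns by

$$A_j=u+\Gamma\ell_j,\qquad B_j=\beta,$$

$$A'_{1j}=u+\Gamma\ell_j,\quad B'_{1j}=\beta-\kappa,\qquad A'_{2j}=\Gamma\ell_j,\quad B'_{2j}=\beta.$$

Choose $\Gamma$ so that Lemma 4.1 applies for all $\xi\le\bar\xi$. Both $A$ and $A'$ have value zero, attained at $z=0$. The bounds on $B'$ hold because $\kappa\le1/8$.

For given $u$, the least value of $\xi\beta$ on $Z$ is

$$\psi(u)=\xi\bigl(1-F_d(1,u)/(2r)\bigr).$$

By (4), $\psi$ decreases on $[0,\sigma]$ at rate at least $2\kappa\xi/\sigma$.

In the first game, Lemma 4.1 gives $a=u^*$, where $u^*$ minimizes $u+\psi(u)$ on $[0,R]$. If $\kappa\xi\ge\sigma$, this function strictly decreases on $[0,\sigma]$, so $a\ge\sigma$. For small $\xi$ it strictly increases, because $F_d$ is Lipschitz, so $a=0$.

In the second game, Lemma 4.1 gives $a'=\mu_1u^*$, where $u^*$ minimizes both

$$\max\{u-\kappa\xi,0\}+\psi(u)\qquad\text{and}\qquad\mu_1u+\psi(u).$$

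Suppose $0<\kappa\xi<\sigma$. The first minimization gives $u^*\ge\kappa\xi$. If $u^*>\kappa\xi$, then $\mu_1=1$ by Lemma 4.1(b). Otherwise $u^*<\sigma$, and the second minimization forces $\mu_1\ge2\kappa\xi/\sigma$. In both cases $a'\ge(\kappa\xi)^2/\sigma$. ∎

**Theorem 4.1** *Fix $\gamma$, $s\ge3$, $b\ge2$ and $d\ge0$. For every integer $L$ with $\gamma^{-L}\ge3$, there is a game with $s$ states, $n_0\times m_0$ actions and costs in $[-1,1]$, together with a terminal cost with $\Delta=1$, such that*

$$\mathrm{err}(H)\ge\kappa\gamma^H$$

*for $(s-2)b^d$ distinct multiples $H$ of $L$.*

**Proof:** Use Lemma 4.3 with $\Theta=\gamma^{-L}$ and $\bar\xi=R/\kappa$. There are two cost-free absorbing states $\star$ and $0$. State $x\in\{1,\dots,s-2\}$ has cost matrix $\lambda_xA$, where $\lambda_x=\kappa(\Theta R)^{-x-x_0}$. The integer $x_0\ge0$ is chosen large enough to put the costs in $[-1,1]$. From $x$, play moves to $\star$ with the probabilities in $B$ and otherwise to $0$. Thus $V^*_\infty=0$. Let $V_0^*$ be the indicator of $\star$.

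For each $x$ and $\sigma\in\Omega$, define $H$ by $\gamma^H=\sigma(\Theta R)^{-x-x_0}$. These horizons are distinct positive multiples of $L$. We have

$$Q_x(V^*_{H-1})=\lambda_xA+\gamma^HB=\lambda_x\bigl(A+(\sigma/\kappa)B\bigr).$$

By Lemma 4.3, the self-play cost at $x$ is at least $\lambda_x\sigma=\kappa\gamma^H$. ∎

Suppose the factor $(k+1)/(1-\gamma)$ in (2) were replaced by any constant $C$ depending only on $s,n,m,\gamma$. Each horizon in Theorem 4.1 would have to lie within $\log(C/\kappa)/\log(1/\gamma)$ of $\mathcal H$. Taking $L$ large then forces $|\mathcal H|\ge(s-2)b^d$. For $n=m\ge4$, the choice $b=2$ shows that the worst-case number of critical horizons lies between

$$(s-2)2^{\lfloor(m-4)/9\rfloor}\qquad\text{and}\qquad sm4^m.$$

### 4.3 Lower bounds for iterated control

**Theorem 4.2** *Fix $\gamma$, $H\ge1$, $b\ge2$ and $d\ge0$.*

*(i) There is a two-state game with $n_0\times m_0$ actions, in which only the minimizer influences the transitions, and a starting point from which (3) reaches $V^*_\infty$ in finitely many, but more than $b^d$, steps. The same holds for Hoffman–Karp iteration [9], which takes $\pi_t$ greedy for $U_t$ and sets $U_{t+1}=\max_\phi V_\infty(\pi_t,\phi)$.*

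*(ii) Fix $p\ge1$. For every sufficiently small $\epsilon$, there is a game with $2p+1$ states and at most $n_0\times2m_0$ actions, and a starting point from which (3) needs at least*

$$p\,b^d\bigl(\log_2\log_2(1/\epsilon)-C\bigr)$$

*steps to reduce the error by the factor $\epsilon$. Here $C$ depends only on $\gamma,H,b,d,p$.*

**Proof:** Both games have a cost-free absorbing state $0$. Each other state $x$ has cost matrix $\lambda_xA$ or $\lambda_xA'$, with $0<\lambda_x\le1/R$. With the probability given by $B$ or $B'$, respectively, play moves to a uniformly chosen nonzero state. Otherwise it moves to $0$. Thus $V^*_\infty=0$. Let $U_0$ be the indicator of the nonzero states, and take $\bar\xi=1/((1-\gamma)\min_x\lambda_x)$.

Consider functions $U$ with $U(0)=0$ and $0\le U\le1/(1-\gamma)$. Write $\langle U\rangle$ for the mean over the nonzero states. Then $Q_x(U)/\lambda_x$ is one of the games of Lemma 4.3, with $\xi=\gamma\langle U\rangle/\lambda_x\le\bar\xi$. Hence

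$$\gamma\langle U\rangle/4\le T(U)(x)\le\gamma\langle U\rangle,\tag{5}$$

and the expected one-stage costs of a greedy pair lie in $[0,1]$. Both $T$ and (3) therefore preserve this class of functions. Also, $U_{t+1}(x)$ is at least the one-stage cost of $(\pi_t,\phi_t)$ at $x$.

Put $\theta=\kappa(\gamma/4)^H$. By (5), the parameter $\xi$ used to choose $(\pi_t,\phi_t)$ at $x$ satisfies

$$\lambda_x\kappa\xi\ge\theta\langle U_t\rangle.\tag{6}$$

(i) Use one nonzero state, with the matrices $A,B$. Take $\Theta=1/\theta$ and $\lambda_1=1/(\Theta R)$. List $\lambda_1\Omega$ as $\sigma_1>\sigma_2>\cdots$ and put $\sigma_0=1$. Then $\sigma_{t+1}\le\theta\sigma_t$. Lemma 4.3 and (6) give, by induction, $U_t(1)\ge\sigma_t>0$ for $t\le b^d$.

To see that the iteration terminates, let $V=T^{H-1}(U_t)$. Let $a_t$ and $\beta_t$ be the one-stage cost and the probability of remaining at state 1 under $(\pi_t,\phi_t)$. By (5), $a_t+\gamma\beta_tV(1)\le\gamma V(1)$. Hence

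$$U_{t+1}(1)=\frac{a_t}{1-\gamma\beta_t}\le\gamma V(1)\le\gamma U_t(1).$$

Eventually $\xi$ is so small that $a_t=0$.

Since the columns of $B$ are equal, $\phi_t$ maximizes the one-stage cost against $\pi_t$ and is a best reply in the infinite game. For $H=1$, the sequence is therefore also the Hoffman–Karp sequence.

(ii) For $i=1,\dots,p$, give states $2i-1$ and $2i$ the matrices $A$ and $A'$, both multiplied by $(\Theta R)^{-i}$. The set $\bigcup_i(\Theta R)^{-i}\Omega$ consists of $pb^d$ distinct negative powers of $\Theta$, all at least $\Theta^{-p(2b)^d}$.

Let $\sigma$ belong to this set. By Lemma 4.3 and (6), one of the two corresponding states has one-stage cost at least $\min\{\sigma,\theta^2\langle U_t\rangle^2/\sigma\}$. Thus

$$\langle U_{t+1}\rangle\ge\zeta\min\{\sigma,\langle U_t\rangle^2/\sigma\},\qquad\zeta=\theta^2/(2p).$$

The constant $\zeta$ does not depend on $\Theta$, so we may choose $\Theta=\zeta^{-2^j}$ for an integer $j\ge1$. If $\langle U_t\rangle\ge\sigma$, induction gives

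$$\langle U_{t+l}\rangle\ge\zeta^{2^l-1}\sigma\ge\sigma/\Theta\qquad(0\le l\le j).$$

The right side is at least the next smaller element of the set. Passing through all $pb^d$ elements in decreasing order, we obtain

$$\|U_t\|\ge\Theta^{-1-p(2b)^d}\qquad(t\le pb^dj).$$

The largest $j$ for which this bound exceeds $\epsilon$ is at least $\log_2\log_2(1/\epsilon)-C$. ∎

Let $n=m\ge8$ and $s\ge3$, and let $H$ be as in Theorem 3.4. Divide the worst-case number of steps by $\log_2\log_2(1/\epsilon)$. By Theorems 3.4 and 4.2, all limit points of this ratio as $\epsilon\to0$ lie between

$$\lfloor(s-1)/2\rfloor\,2^{\lfloor(m-8)/18\rfloor}\qquad\text{and}\qquad sm4^m.$$

### 4.4 Counter games

The factor $\kappa$ in Theorem 4.1 is independent of $L$ but exponentially small in $d$. Theorem 3.2 always gives $\mathrm{err}(H)\le\Delta\gamma^H/(1-\gamma)$. With more states, we can come within a polynomial factor of this bound at superpolynomially many horizons.

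**Theorem 4.3** *For every $\gamma$ and $d\ge2$, there is a game with $O(d^2\log d)$ states, $n,m=O(d^2)$ actions and costs in $[-1,1]$, together with a terminal cost with $\Delta=1$, such that $\mathrm{err}(H)\ge\gamma^H/(16n)$ for at least $2^d-1$ horizons.*

The proof uses a circuit that assigns a different scale to each vertex of a cube.

**Lemma 4.4** *Let $\mathcal P_1,\dots,\mathcal P_d$ be unbounded subsets of $[2,\infty)$. There are $\rho_i\in\mathcal P_i$ and a circuit $G_d(y_1,\dots,y_d,c,u)$, with $O(d^2)$ gates and forms, with the following property. For $I\subseteq\{1,\dots,d\}$, let $\sigma_I=\prod_{i\in I}\rho_i^2$ and let $y^I$ be the indicator of the complement of $I$. Then, for all $y\in[0,1]^d$ and $\alpha\in[0,1]$,*

$$G_d(y^I,1,\sigma_I)\ge1,\qquad G_d(y,1,\alpha\sigma_I)\le\alpha+\sum_{i\in I}y_i+\frac{1-2^{-d}}4.\tag{7}$$

**Proof:** Start with $G_0=u$. Given $G_{d-1}$, put $R'=\prod_{i<d}\rho_i^2$. For $\rho=\rho_d$, to be chosen below, define

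$$\hat y_i=y_i+\min\{\rho y_i,u/\rho\}\quad(i<d),\qquad\hat c=c+\min\{\rho c,u/\rho\},$$

$$\hat u=\min\{R'c,u\}+u/\rho,\qquad W=G_{d-1}(\hat y,\hat c,\hat u),\qquad G_d=\min\{W,y_d\}+W/\rho.$$

This adds $d+2$ gates with two forms each. Fix $I\subseteq\{1,\dots,d-1\}$, set $c=1$, and write $\sigma=\sigma_I\in[1,R']$ and $y'=(y_1,\dots,y_{d-1})$.

We first check the lower bound. For the set $I$, we have $u=\sigma$ and $y_d=1$. Then $(\hat y,\hat c,\hat u)\ge(y',1,\sigma)$, so $W\ge1$. For $I\cup\{d\}$, we have $u=\rho^2\sigma$. Then $(\hat y,\hat c,\hat u)\ge\rho(y',1,\sigma)$, so $W\ge\rho$. In both cases $G_d\ge1$.

For the upper bound, let $v$ be $(y',1,\alpha\sigma)$ with $R'/\rho$ added to every coordinate. If $u=\alpha\sigma$, then $(\hat y,\hat c,\hat u)\le v$, so

$$G_d\le(1+1/\rho)G_{d-1}(v).$$

If $u=\alpha\rho^2\sigma$, then $(\hat y,\hat c,\hat u)\le\rho v$, so

$$G_d\le y_d+G_{d-1}(v).$$

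By uniform continuity on compact sets, a sufficiently large $\rho\in\mathcal P_d$ gives

$$(1+1/\rho)G_{d-1}(v)\le G_{d-1}(y',1,\alpha\sigma)+2^{-d-2}$$

for all $I$, $y$ and $\alpha$. This completes the induction. ∎

**Proof of Theorem 4.3:** Let $q_1,\dots,q_d$ be the first $d$ odd primes. Apply Lemma 4.4 with $\rho_i$ of the form $\gamma^{-L_i}$, where the integer $L_i$ is divisible by every $q_l$ with $l\ne i$, but not by $q_i$.

Let $Z$ be given by the linear system of $G_d$, with $c=1$, with variables $y\in[0,1]^d$ and $u\in[0,\max_I\sigma_I]$, and with the output required to be at least 1. It has $r=O(d^2)$ variables. By (7), it is nonempty and $u_0:=\min_Zu\le1$. Take $\Lambda_{y_i}=1$, so that $\sum_iy_i\le r$ on $S$. Choose $\Gamma$ so that Lemma 4.1 applies to each of the objectives

$$\varphi^I=u-u_0+4\sigma_I\sum_{i\in I}y_i.$$

The game has a decision state, a cost-free absorbing state, and cost-free deterministic cycles of lengths $q_1,\dots,q_d$. Each cycle has one entry state. At the decision state, the columns of the cost matrix are $\lambda(u-u_0+\Gamma\ell_j)$, where $\lambda=\gamma^{H_0}/(4r)$. Play enters cycle $i$ with probability $y_i/r$ and is otherwise absorbed. Lemma 4.1 with $\varphi^\emptyset$ shows that $V^*_\infty=0$.

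The terminal cost is 1 at the non-entry states of the cycles and 0 elsewhere. Choose $H_0\equiv1\pmod{q_1\cdots q_d}$ so large that the costs lie in $[-1,1]$ and all the integers

$$H_I=H_0-2\sum_{i\in I}L_i$$

are positive. The prime $q_i$ divides $H_I-1$ exactly when $i\notin I$. Hence the $H_I$ are distinct. At the entry of cycle $i$, the function $V^*_{H_I-1}$ equals $\gamma^{H_I-1}$ if $i\in I$ and 0 otherwise.

Since $\gamma^{H_I}=\gamma^{H_0}\sigma_I$, the matrix solved at horizon $H_I$ has columns $\lambda(\varphi^I+\Gamma\ell_j)$. By Lemma 4.1 and the first inequality in (7), its solution satisfies

$$u^*+4\sigma_I\sum_{i\in I}y_i^*\le\sigma_I.$$

Thus $u^*\le\sigma_I$ and $\sum_{i\in I}y_i^*\le1/4$. The second inequality in (7) then gives $u^*\ge\sigma_I/2$. For $I\ne\emptyset$ we have $\sigma_I\ge4$, so the self-play cost is

$$\lambda(u^*-u_0)\ge\lambda\sigma_I/4=\gamma^{H_I}/(16r).$$

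Finally, $n=r+1$ and $\sum_iq_i=O(d^2\log d)$. ∎

## 5 Implementation and Research Directions

Neither receding horizon control nor iteration (3) requires knowledge of the critical horizons. One policy evaluation turns the solution of an $H$-stage game into an estimate that is, beyond the last critical horizon, accurate to order $\gamma^{2H}$. For the same reason, self-play is an optimistic test of a controller. In the example of Section 3.1, it reports the square of the loss against a best reply.

The examples of Section 4 use numbers with exponentially many digits. They rule out iteration bounds that are polynomial in the numbers of states and actions and independent of the data, even with an extra factor $\log\log(1/\epsilon)$. They do not rule out bounds polynomial in the bit length of the input.

Three questions remain open. We have not determined the constant in the exponent of $s2^{\Theta(m)}$. We do not know whether Theorem 4.3 holds with a number of actions linear in $d$. Our lower bounds also use absorbing states, so the number of scales needed for average cost under Assumption 2.1 is not settled.
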